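# REDUCTION OF LINEAR PROGRAMMING TO TRUSS TOPOLOGY PROBLEMS ON PLANE LATTICES AND WITH FREE JOINTS IN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truss topology problems are standard tests for optimization methods that exploit sparsity. We prove that solving the single-load problem to high accuracy is as hard as general linear programming, even when the program has to be placed entirely in the load. For a bounded linear system with $N$ nonzero coefficients we construct a balanced load at $O(N)$ points of $R^3$. Its least truss volume decides feasibility, and in the feasible case its optimal trusses form an affine copy of the solution set. This holds on a sparse ground structure, on the full one, and when joints may be added freely. For systems with coefficients $0,\pm1$ and small integer right-hand sides, we also construct a load on the plane square lattice of side $O(N)$, with any fixed connectivity. It decides feasibility, and in the feasible case its optimal trusses project onto the solution set. Integer systems reduce to this form with logarithmic growth.

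*Key words*: Truss topology design, Linear programming, Sparse problem, Michell truss, Complexity.

## 1. Introduction

The truss topology problem for $m$ potential bars and a load $f$ can be written as

$$\begin{aligned}\min\quad&\lambda v-f^Ty+\sum_{i=1}^m w_i\\ \text{s.t.}\quad& w_i\ge(\tfrac12y^TA_iy-\lambda)L_i,\quad w_i\ge(\tfrac12y^TA_iy-\lambda)U_i,\quad i=1,\dots,m.\end{aligned}\tag{1.1}$$

Here $y^TA_iy$ is the squared strain of bar $i$ under the displacement $y$, $v$ is the total volume, and $L_i,U_i$ bound the volume of bar $i$ (see [1]). Ni [15] used (1.1), with an added quadratic regularization, as the main test of a truncated Newton method designed to exploit sparsity and to converge quickly to high accuracy. This raises a basic question. Does the structure of (1.1) make it easier than an arbitrary sparse program?

We study the simplest case $L_i=0$, $U_i=v$, which is well known to be equivalent to a linear program [1, 9]. Our concern is the opposite reduction, from the problem of finding a point of

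$$X=\{x\in[0,1]^n:\ Ax=b\}.\tag{1.2}$$

The matrix $A$ has $N\ge2$ nonzero entries and no zero row or column. We call (1.2) a *unit system* if the entries of $A$ are $0,\pm1$ and the $b_i$ are integers with $|b_i|\le N$.

Reductions from linear programming are known for two-commodity flow [7, 10] and for three-way transportation problems [6]. The closest result on trusses is due to Kyng and Zhang [13]. They proved that linear equations in plane truss stiffness matrices are as hard as general linear equations. Their reduction chooses the bars, and for well-shaped trusses faster equation solvers exist [5, 12].

In topology design the bars are usually not chosen in this way. The ground structure is a regular lattice, or it contains all pairs of joints, or, as in Michell's problem [14], the joints themselves are free. A reduction must then prevent the optimal truss from bypassing the intended bars. We show that the load alone can do so.

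* **Space** (Theorems 3.5 and 3.6). Every system (1.2) is encoded by a balanced load at $O(N)$ points of $R^3$. The optimal value decides whether $X$ is empty. If it is not, the optimal trusses form an affine copy of $X$, even with free joints.
* **Plane** (Theorem 3.8). Every unit system is encoded by a balanced load on the square lattice of side $O(N)$ with any fixed connectivity, for example the usual lattice with eight neighbours. If $X$ is nonempty, the optimal trusses project onto it.

Two ingredients are classical: Maxwell's volume identity, recalled in [14], and the duality between trusses in tension and expansive motions [2, 4, 16]. Bouchitté, Mattei, Milton and Seppecher [2] showed that a web in tension needs no joints other than the loaded ones. They also designed webs that carry only prescribed loads, whereas we design the load and leave the web free.

Section 2 describes the loads and Section 3 analyses them. Section 4 derives the consequences for running times, P-completeness and strongly polynomial algorithms. Section 5 discusses the limits of the results.

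## 2. Construction of the Loads

### 2.1. Notations

A *load* $f$ assigns forces $f_p\in R^d$ to finitely many points. It is *balanced* if its total force and moment vanish. We use balanced loads and no supports.

A *truss* $\omega$ is a finite set of bars $pq$ with *densities* $\omega_{pq}$. The density is the axial force divided by the length, and is positive in tension. The truss *carries* $f$ if

$$\sum_q\omega_{pq}(p-q)=f_p\quad\text{for every point }p.\tag{2.1}$$

Its volume at unit stress is $V(\omega)=\sum|\omega_{pq}|\,|p-q|^2$.

A *ground structure* $G$ is a set of permitted bars. We write $V_G(f)$ for the infimum of $V(\omega)$ over the trusses on $G$ that carry $f$. The full ground structure $G_P$ consists of all pairs of a finite set $P$, and $G_\infty$ consists of all pairs of points of $R^d$.

For a vector field $y$ put

$$Q_y(p,q)=(y(p)-y(q))\cdot(p-q),\qquad f\cdot y=\sum_pf_p\cdot y(p).$$

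Equation (2.1) gives the identity of virtual work

$$f\cdot y=\sum\omega_{pq}Q_y(p,q).\tag{2.2}$$

Let $M=\sum f_p\cdot p$ and $\omega^\pm=\max(\pm\omega,0)$. The choice $y(p)=p$ gives Maxwell's identity

$$V(\omega)=M+2\sum\omega_{pq}^-|p-q|^2.\tag{2.3}$$

Hence $V_G(f)\ge M$, and every truss without compression is optimal. For finite $G$, linear programming duality gives

$$V_G(f)=\sup\{f\cdot y:\ |Q_y(p,q)|\le|p-q|^2\ \text{for all }pq\in G\}.\tag{2.4}$$

The value of (1.1) with $L_i=0$, $U_i=v$ is therefore $-V_G(f)^2/(2v)$.

**Definition.** Let $G$ be finite, with $n$ marked bars. A load $f$ *encodes* (1.2) on $G$ if the following conditions hold.

(E1) $V_G(f)=M$ if and only if $X\ne\emptyset$.

(E2) If $X\neq\emptyset$, the vectors of marked densities of the optimal trusses form exactly the set $X$.

(E3) If (1.2) is a unit system, $\omega$ carries $f$ on $G$, and $V(\omega)\le(1+\epsilon)M$, then the marked densities, truncated to $[0,1]$, form a vector $x$ with $\|Ax-b\|_\infty\le N^{O(1)}\epsilon$.

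### 2.2. Tent Systems

Let $S$ be a finite set of real numbers, called *stations*, and let

$$W(S)=\Big\{g\in R^S:\ \sum_sg(s)=0,\ \ \sum_ss\,g(s)=0\Big\}.$$

A *tent* is an element of $W(S)$ with exactly three nonzero entries. It is *regular* if these are $1,-2,1$, in which case its stations form an arithmetic progression. A *tent system* is

$$\sum_{\gamma=1}^\Gamma\xi_\gamma\tau_\gamma=g,\qquad0\le\xi_\gamma\le h_\gamma,\tag{2.5}$$

with tents $\tau_\gamma$ and $g\in W(S)$. Both loads are built from the following tent system.

**Construction T.**

**Step 1.** If column $j$ of $A$ has $n_j$ nonzero entries, introduce *copies* $x_{j,1}=x_j,\ x_{j,2},\dots,x_{j,2n_j}\in[0,1]$. Let $a_{ij}$ be the $l$-th nonzero entry of this column. Put $\bar x_{ij}=x_{j,2l-1}$ if $a_{ij}>0$, and $\bar x_{ij}=x_{j,2l}$ otherwise. Introduce a *link* $w_{ij}\in[0,2]$. The equations to be imposed are

$$x_{j,l}+x_{j,l+1}=1,\qquad w_{ij}-2\bar x_{ij}=0,\qquad\sum_j|a_{ij}|w_{ij}=2b_i-2\sum_j\min(a_{ij},0).\tag{2.6}$$

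**Step 2.** Give row $i$ the station $2i$. Let $E=10N\max(1+|a|+1/|a|)$, the maximum being over the nonzero entries $a$ of $A$. Give the columns successive disjoint runs of the sequence $E,E+2,E+4,\dots$, with $4n_j+1$ stations for column $j$.

The copy $x_{j,l}$ receives the regular tent on the stations numbered $2l-1,2l,2l+1$ in its run. If $s$ is the middle station of the tent of $\bar x_{ij}$, the link $w_{ij}$ receives the tent with entries

$$|a_{ij}|\ \text{ at }2i,\qquad-(1+|a_{ij}|)\ \text{ at }\frac{s+2i|a_{ij}|}{1+|a_{ij}|},\qquad1\ \text{ at }s.$$

**Step 3.** Add the stations $0$ and $1$. For a unit system add all integers from $-1$ to $40N+1$.

Call a station *constrained* if it belongs to a row, is shared by two consecutive copies, or is the middle station of some $\bar x_{ij}$. Let $F$ be the set of all other stations. At a constrained station let $g$ be the corresponding right-hand side in (2.6). Put $g=0$ on $F\setminus\{0,1\}$, and choose $g(0),g(1)$ so that $g\in W(S)$.

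**Step 4.** Let $R_0=\|g\|_1+\sum h_\gamma\|\tau_\gamma\|_1$, summed over the copies and links. Add the following tents, with unknowns in $[-|S|R_0,|S|R_0]$.

4.1) For a unit system, add the regular tents on $(s-1,s,s+1)$ for even $s\in F$, and on every three consecutive odd stations.

4.2) Otherwise, for each $s\in F\setminus\{0,1\}$, add the tent with entries $s-1,-s,1$ at $0,1,s$.

Shift the new unknowns so that their lower bounds are zero, and change $g$ accordingly. For a unit system, increase all stations by one, so that $S=\{0,\dots,K-1\}$ with $K=40N+3$.

### 2.3. The Load in Space

**Construction S.**

**Step 1.** Let $D$ be $\Gamma+1$ divided by the least distance between stations. Put

$$(\mu_{-1},\mu_0,\mu_1)=(1,-2,1),\qquad(z_{-1},z_0,z_1)=(0,0,-1).$$

The set $P$ consists of the joints

$$\begin{aligned}p_{0,s}&=(Ds,0,0),&&s\in S,\\ p_{\gamma,s}&=(Ds+\gamma,0,0),&&1\le\gamma\le\Gamma,\ \ \tau_\gamma(s)\ne0,\\ q_{\gamma,r}&=(z_r,3\gamma+r,1),&&1\le\gamma\le\Gamma,\ \ r=-1,0,1.\end{aligned}$$

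The first index of a joint is its *owner*. The $p_{\gamma,s}$ with $\gamma\ge0$ are the *axis joints*.

**Step 2.** The *skeleton* consists of the nine *cables* $p_{\gamma,s}q_{\gamma,r}$ of each tent, and of the *ties* between consecutive axis joints with the same station.

Let $\omega^0$ have density $h_\gamma\max(0,-\tau_\gamma(s)\mu_r)$ on the cable $p_{\gamma,s}q_{\gamma,r}$, and density $1+\sum h_\gamma\|\tau_\gamma\|_1$ on every tie.

**Step 3.** Let $f$ be the load carried by $\omega^0$, plus the force $(g(s),0,0)$ at each $p_{0,s}$. For each $j$, mark one cable with $\tau_\gamma(s)\mu_r=1$ in the tent of $x_{j,1}$.

### 2.4. The Load in the Plane

Fix an integer $k\ge1$. Constants in statements about the plane may depend on $k$. The *lattice* $G_{k,\ell}$ has the joints $\{0,\dots,\ell\}^2$ and all bars $pq$ with $\|p-q\|_\infty\le k$. Bars passing through another joint may be kept or omitted.

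We use oblique coordinates. The pair $(i,j)$ denotes the point $o+ie_1+je_2$, where $o$ is an integer point, $e_1=(k,1)$ and $e_2=(-1,0)$. A Cartesian vector $(\alpha,\beta)$ equals $\beta e_1+(k\beta-\alpha)e_2$. Hence every lattice bar, suitably oriented, satisfies

$$\Delta i\ge0,\qquad\Delta j\ge0.\tag{2.7}$$

A *row* is a line on which $j$ is constant, and a *column* is a line on which $i$ is constant. A bar is *oblique* if $\Delta i,\Delta j\ge1$. The *brace* $[\kappa,j]$ joins $(2\kappa,j)$ to $(2\kappa+1,j+1)$. The vectors $e_1$, $e_2$ and $e_1+e_2$ are all bar vectors of the lattice.

**Construction L** (for a unit system).

**Step 1.** Put $T=2K$ and $B=[6,6\Gamma+5]\times[0,T+2]$. Choose $o$ and $\ell=O(N)$ so that the lattice contains the integer points of $[0,6\Gamma+5]\times[0,T+2]$.

*Strip* $\kappa$ consists of the columns $2\kappa$ and $2\kappa+1$. If tent $\gamma$ has the stations $s^-<s^0<s^+$, assign stations to its three strips by

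$$s(3\gamma)=s^0,\qquad s(3\gamma+1)=s^+,\qquad s(3\gamma+2)=s^-.$$

**Step 2.** Select the brace $[\kappa,2s(\kappa)]$ in every strip. For each tent select also

$$[3\gamma,T],\qquad[3\gamma,T+1],\qquad[3\gamma+1,T],\qquad[3\gamma+2,T+1].$$

**Step 3.** The following sets are called *ropes*:

* each column meeting $B$, and each row with $0\le j<T$;
* in rows $T$ and $T+2$, each piece $6\gamma\le i\le6\gamma+5$;
* in row $T+1$, each piece $6\gamma\le i\le6\gamma+1$ and each piece $6\gamma+2\le i\le6\gamma+5$.

The first and last piece of a row are extended outwards. Call a joint *active* if it is an end of a selected brace or is $(0,j)$ with $0\le j<T$. The *skeleton* consists of the selected braces and the segments between consecutive active joints of each rope.

**Step 4.** Let $\omega^0$ have density $2h_\gamma$, $0$, $0$ on the braces $[\kappa,2s(\kappa)]$ with $\kappa=3\gamma$, $3\gamma+1$, $3\gamma+2$, respectively. On all other skeleton bars let it have density $\Omega=1+\|g\|_1+8\sum h_\gamma$.

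Let $f$ be the load carried by $\omega^0$, plus the force $g(s)e_1$ at $(0,2s+1)$ and the force $-g(s)e_1$ at $(0,2s)$, for each $s\in S$. If $\gamma$ is the tent of $x_{j,1}$, mark the brace $[3\gamma+1,2s^+]$.

**Remark.** Each construction takes $O(N\log N)$ arithmetic operations and comparisons. Each skeleton has $O(N)$ bars, with at most five at a joint. Since $g\in W(S)$, both loads are balanced and satisfy $M=V(\omega^0)>0$.

## 3. Analysis of the Optimal Trusses

We first verify Construction T.

**Lemma 3.1.** *The system (2.5) has $O(N)$ stations and tents. The map $\xi\mapsto(x_{1,1},\dots,x_{n,1})$ is an affine bijection from its solution set onto $X$.*

*For a unit system all tents are regular, and $g$ and the $h_\gamma$ are integral and bounded by $N^{O(1)}$. In this case, if $\xi$ satisfies the bounds in (2.5) and satisfies its equations up to $\eta$, then $\|Ax-b\|_\infty\le N^{O(1)}\eta$.*

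*Proof.* The first equations in (2.6) say that the odd copies equal $x_j$ and the even copies equal $1-x_j$. Then $a_{ij}x_j=|a_{ij}|\bar x_{ij}+\min(a_{ij},0)$. So (2.6) is equivalent to $Ax=b$, with the copies and links determined by $x$.

The row stations lie in $[2,2N]$, and the column stations lie in $[E,E+10N)$. For every nonzero entry $a$ we have $E\ge2N(1+|a|)$ and $E\ge2N+10N/|a|$. Hence the middle station of each link lies strictly between $2N$ and $E$. The equations at the constrained stations are therefore exactly (2.6).

When these equations hold, the residual left by the copies and links lies in $W(F)$ and has $\ell_1$-norm at most $R_0$. It remains to see that it is a unique combination of the tents of Step 4, with coefficients at most $|S|R_0$ in absolute value. In case 4.2 the coefficients are its entries on $F\setminus\{0,1\}$.

In case 4.1 we have $E=30N$. Before the final translation all constrained stations are even, and the links are regular tents on integers. The tent centred at an even $s\in F$ must have as coefficient $-\frac12$ times the residual at $s$. What remains is supported on the odd stations and has norm at most $R_0$. Its coefficients are its twice iterated partial sums, which are at most $|S|R_0$ in absolute value.

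The bounds on $g$ and $h_\gamma$ follow from their definitions. Finally, errors $\eta$ in (2.6) produce errors $O(N\eta)$ in the copies and links, and hence errors $O(N^2\eta)$ in $Ax=b$. ∎

The next lemma excludes unwanted bars. Call a field $y$ a *selector* for $f$ on $G$ if $f\cdot y=0$ and every bar of $G$ has either $Q_y=0$ or $Q_y\ge1$. The bars with $Q_y=0$ are *neutral*.

**Lemma 3.2.** *Let $G$ be finite, with bars of length at least one. Let $y$ be a selector with $Q_y\le\bar Q$ on $G$, where $\bar Q\ge1$. If $\omega$ carries $f$ on $G$ and $V(\omega)\le M+\eta$, then the sum of $|\omega_{pq}|$ over the bars that are compressed or not neutral is at most $\bar Q\eta$.*

*Proof.* By (2.3), $\sum\omega^-\le\eta/2$. By (2.2), $\sum\omega^+Q_y=\sum\omega^-Q_y\le\bar Q\eta/2$. Add these bounds, using $Q_y\ge1$ on the bars that are not neutral. ∎

We now turn to Construction S. Its selector is a sum of three motions. The first separates different tents, the second opens each tent about the axis, and the third separates different stations.

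**Lemma 3.3.** *The load of Construction S has a selector on $G_P$ whose neutral bars are exactly the cables and the pairs of axis joints with the same station. For a unit system it is bounded by $N^{O(1)}$.*

*Proof.* Let $y^1=(0,2\gamma,-3\gamma^2)$ at every joint with owner $\gamma$, and let

$$\begin{aligned}y^2(p_{\gamma,s})&=0,&y^2(q_{\gamma,r})&=(0,\ r,\ -r(3\gamma+r)),\\ y^3(p_{\gamma,s})&=(Ds,\ 0,\ Ds(Ds+\gamma)),\qquad&y^3(q_{\gamma,r})&=(-z_r,\ 0,\ z_r(z_r-\gamma)).\end{aligned}$$

Write $Q^l=Q_{y^l}$, and put

$$H=1+\max_{G_P}|Q^2|+\max_{G_P}|Q^3|,\qquad y=H^2y^1+Hy^2+y^3.$$

There are four kinds of pairs.

(i) *The joints $p,p'$ have owners $\gamma\ne\gamma'$ and are not both on the axis.* We have

$$Q^1(p,p')=(y^1(p)-y^1(p'))\cdot p+(y^1(p')-y^1(p))\cdot p'.$$

The first term vanishes if $p$ is on the axis. If $p=q_{\gamma,r}$, it equals $3(\gamma-\gamma')^2+2r(\gamma-\gamma')\ge1$. The same holds for the second term. Hence $Q^1\ge1$ and $Q_y\ge H$.

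(ii) *The joints are $q_{\gamma,r}$ and $q_{\gamma,r'}$.* Then $Q^1=0$ and $Q^2=(r-r')^2$, so $Q_y\ge1$.

(iii) *The pair is a cable.* Then $Q^1=Q^2=0$, and

$$Q^3=(Ds+z_r)(Ds+\gamma-z_r)-Ds(Ds+\gamma)+z_r(z_r-\gamma)=0.$$

(iv) *The joints are $p_{\gamma,s}$ and $p_{\gamma',s'}$.* Then $Q^1=Q^2=0$, and

$$Q^3=D(s-s')\big(D(s-s')+\gamma-\gamma'\big).$$

This is zero if $s=s'$. Otherwise it is at least one, because $D|s-s'|\ge\Gamma+1$.

In particular the skeleton is neutral. By (2.2), $f\cdot y=D\sum s\,g(s)=0$. The bound for unit systems is clear from the formulas. ∎

**Lemma 3.4.** *If a truss $\omega\ge0$ on these neutral bars carries $f$, then its cable densities are*

$$\omega^0+\xi_\gamma\tau_\gamma(s)\mu_r\tag{3.1}$$

*for a solution $\xi$ of (2.5). Conversely, each solution $\xi$ arises from exactly one such truss on the skeleton, and this truss depends affinely on $\xi$.*

*Proof.* The difference $\sigma=\omega-\omega^0$ carries only the forces $(g(s),0,0)$. Fix $\gamma$, and let $\sigma_{sr}$ be the density of $\sigma$ on $p_{\gamma,s}q_{\gamma,r}$.

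The last two components of (2.1) at $p_{\gamma,s}$ are equivalent to $\sum_r\sigma_{sr}=\sum_rr\sigma_{sr}=0$. The equations at $q_{\gamma,r}$ are equivalent to $\sum_s\sigma_{sr}=\sum_ss\sigma_{sr}=0$. Together they say that $\sigma_{sr}=\xi_\gamma\tau_\gamma(s)\mu_r$ for some number $\xi_\gamma$. The products $\tau_\gamma(s)\mu_r$ take both signs. Hence all nine densities (3.1) are nonnegative exactly when $0\le\xi_\gamma\le h_\gamma$.

Since $\sum\mu_r=0$ and $\sum\mu_rz_r=-1$, the cables contribute $\xi_\gamma\tau_\gamma(s)$ to the first component of (2.1) at $p_{\gamma,s}$. Sum this component over the axis joints of station $s$. The bars between these joints cancel, and we obtain $\sum_\gamma\xi_\gamma\tau_\gamma(s)=g(s)$.

Conversely, if this equation holds, the remaining equilibrium equations determine the forces of $\sigma$ in the ties of station $s$. Up to sign they are partial sums of the $\xi_\gamma\tau_\gamma(s)$. The ties have length at least one, so their densities in $\omega^0+\sigma$ are positive. ∎

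**Theorem 3.5.** *The load of Construction S encodes (1.2) on every ground structure that contains the skeleton and is contained in $G_P$. For a unit system the joints and forces have integer coordinates bounded by $N^{O(1)}$.*

*Proof.* By (2.3) and Lemmas 3.2 and 3.3, the trusses carrying $f$ with volume $M$ are exactly the nonnegative ones on neutral bars. On a finite ground structure a finite infimum is attained. So (E1) and (E2) follow from Lemmas 3.4 and 3.1.

For a unit system $D=\Gamma+1$, and the statement on coordinates follows from Lemma 3.1. In particular $M\le N^{O(1)}$.

Let $V(\omega)\le(1+\epsilon)M$, and delete the bars that are compressed or not neutral. By Lemma 3.2 this changes the densities, and the equations (2.1), by at most $N^{O(1)}\epsilon$ in total. Define $\xi_\gamma$ as the remaining density of a cable with $\tau_\gamma(s)\mu_r=1$, using the marked cable when there is one.

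Each identity derived in Lemma 3.4 is a linear combination of the equations (2.1) with coefficients bounded by $N^{O(1)}$. Hence $\xi$ satisfies the equations and bounds of (2.5) up to $N^{O(1)}\epsilon$. Truncate $\xi$ to its bounds and apply Lemma 3.1. This proves (E3). ∎

For free joints we identify trusses that differ only by subdividing bars or superposing collinear bars. We use Kirszbraun's theorem [11]: a Lipschitz map from a subset of $R^d$ to $R^d$ extends to $R^d$ with the same Euclidean Lipschitz constant.

**Theorem 3.6.** *Let $f$ be the load of Construction S. Let $G$ be any ground structure in $R^3$ containing the skeleton, for example $G_\infty$.*

(i) *If $X\ne\emptyset$, then $V_G(f)=M$, and the optimal trusses are in affine bijection with $X$.*

(ii) *If $X=\emptyset$, then $V_G(f)>M$.*

(iii) *For a unit system, with $\delta_*=\min_{x\in[0,1]^n}\|Ax-b\|_\infty$,*

$$V_G(f)\ge\big(1+\delta_*^2/N^{O(1)}\big)M.$$

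*Proof.* (i) The value follows from (2.3) and Theorem 3.5. Let $\omega$ be optimal. After bars of zero density are discarded, all its densities are positive.

Let $c\notin P$ be a joint of $\omega$, and put $w=\sum_p\omega_{cp}$. By (2.1),

$$c=\frac1w\sum_p\omega_{cp}\,p.\tag{3.2}$$

Remove $c$, and join every two of its neighbours $p,p'$ by a bar of density $\omega_{cp}\omega_{cp'}/w$. This is the classical star-mesh transformation, and by (3.2) it preserves (2.1). Removing all joints outside $P$ in this way gives a nonnegative truss on $G_P$. By Lemma 3.2 it uses only neutral bars.

Now let $C$ be a connected component of the graph that $\omega$ induces on its joints outside $P$. Let $P_C$ be the set of neighbours of $C$ in $P$. The elimination gives every pair in $P_C$ a positive density, so all these pairs are neutral. By Lemma 3.3, $P_C$ lies on one cable or consists of axis joints of one station.

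By (3.2), no joint of $C$ is an extreme point of the convex hull of $C\cup P_C$. Hence $C$ lies in the convex hull of $P_C$, and all bars meeting $C$ lie on one line. Their net axial force at each point is determined by the forces they exert on $P_C$, which the elimination does not change. Thus $\omega$ is identified with a nonnegative truss on the skeleton. Lemmas 3.4 and 3.1 give the bijection.

(ii) By Theorem 3.5, $V_{G_P}(f)\ge(1+\epsilon)M$ for some $\epsilon\in(0,1]$. The set $P$ spans $R^3$ affinely and $f$ is balanced, so (2.4) has a maximizer $y$ on $P$. Let $\Lambda\ge1$ be a Lipschitz constant of $y$.

For $\theta\in[0,1]$ put $y_\theta(p)=(1-\theta)p+\theta y(p)$. Since $Q_y(p,q)\le|p-q|^2$,

$$|y_\theta(p)-y_\theta(q)|^2\le\big((1-\theta)^2+2\theta(1-\theta)+\theta^2\Lambda^2\big)|p-q|^2\le(1+\theta^2\Lambda^2)|p-q|^2.$$

Extend $y_\theta$ to $R^3$ by Kirszbraun's theorem. For every truss $\omega$ carrying $f$, (2.2) gives

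$$(1+\theta\epsilon)M\le f\cdot y_\theta\le(1+\theta^2\Lambda^2)^{1/2}V(\omega).$$

With $\theta=\epsilon/\Lambda^2$ we obtain

$$V_G(f)\ge(1+\epsilon^2/\Lambda^2)^{1/2}M.\tag{3.3}$$

(iii) We may assume $\delta_*>0$. By (E3), we can take $\epsilon=\delta_*/N^{O(1)}$ in (3.3). It remains to bound $\Lambda$.

Choose four affinely independent joints of $P$. Subtracting an infinitesimal rigid motion from $y$ changes neither $Q_y$ nor $f\cdot y$. So we may assume that $y$ agrees with a symmetric linear map on these four joints. This map is determined by the six values of $Q_y$ between them. At any other joint, $y$ is determined by the values of $Q_y$ towards a suitable three of the four.

These are nonsingular linear systems of order at most six, whose matrices are integral and bounded by $N^{O(1)}$. By Cramer's rule $|y|\le N^{O(1)}$ on $P$. Distinct joints are at distance at least one, so we can take $\Lambda\le N^{O(1)}$. ∎

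Every nonempty polytope is affinely isomorphic to a set (1.2). By Theorem 3.6 it is therefore isomorphic to the set of optimal finite Michell trusses of some load in space.

We now analyse Construction L. Its selector relies on (2.7).

**Lemma 3.7.** *The load of Construction L has a selector, bounded by $N^{O(1)}$, on the union of $G_{k,\ell}$ and the skeleton, with the following properties.*

(i) *The skeleton is neutral.*

(ii) *No neutral bar joins different ropes of one row.*

(iii) *The neutral oblique bars are the selected braces and, if present, the bars from $(6\gamma,T)$ to $(6\gamma+1,T+2)$.*

*Proof.* A field $y$ is determined by $\varphi=y\cdot e_1$ and $\psi=y\cdot e_2$, and

$$Q_y=\Delta i\,\Delta\varphi+\Delta j\,\Delta\psi.$$

We first define integer functions $\varphi_0,\psi_0$ on $B$. For $0\le s<K$ let

$$\varphi_0(i,2s)=0,\qquad\varphi_0(i,2s+1)=s.$$

For $6\gamma\le i\le6\gamma+5$, with the stations $s^-,s^0,s^+$ of tent $\gamma$, let

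$$\varphi_0(i,T)=2K\gamma,\qquad\varphi_0(i,T+2)=2K\gamma+2s^0,$$

$$\varphi_0(i,T+1)=\begin{cases}2K\gamma+s^0,&i\le6\gamma+1,\\2K\gamma+s^+,&i\ge6\gamma+2.\end{cases}$$

Let

$$\psi_0(2\kappa,j)=\begin{cases}-K,&j<2s(\kappa),\\0,&j\ge2s(\kappa),\end{cases}\qquad\psi_0(2\kappa+1,j)=-s(\kappa),$$

with the exceptions $\psi_0(6\gamma+3,T+2)=1$. Extend both functions by truncating $i$ and $j$ to their ranges in $B$.

Then $\varphi_0$ is nondecreasing along rows, and $\psi_0$ is nondecreasing along columns. Moreover $\varphi_0$ is constant on each rope of a row, and increases strictly from one rope to the next.

On the ranges of $B$ put $I(i)=\lfloor i/2\rfloor$ and $J(j)=\min(\lfloor j/2\rfloor,K)$. Extend $I$ and $J$ outside these ranges with slope one. Define

$$\varphi=\varphi_0+HJ(j),\qquad\psi=\psi_0+HI(i),$$

where $H\le N^{O(1)}$ is an integer larger than $|\Delta i\,\Delta\varphi_0+\Delta j\,\Delta\psi_0|$ on every bar. All values of $Q_y$ are integers.

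On a bar in a row or column the terms with $H$ contribute nothing. Such a bar has $Q_y\ge0$, and (ii) holds. The function $\psi_0$ is constant on the active joints of each column meeting $B$. So all rope segments of the skeleton are neutral.

By (2.7), every other bar is oblique. If $I$ or $J$ differs at its two ends, then $Q_y\ge1$ by the choice of $H$. Otherwise the bar lies in one strip $\kappa$, and either in the rows $2s,2s+1$ of a station or in the rows $T,T+1,T+2$.

In the first case it is the brace $[\kappa,2s]$, and

$$Q_y=\begin{cases}s-s(\kappa),&s\ge s(\kappa),\\s-s(\kappa)+K,&s<s(\kappa).\end{cases}$$

This vanishes for $s=s(\kappa)$ and is positive otherwise.

In the second case there are three possible bars. Using $s^-+s^+=2s^0$, we find the following values of $Q_y$.

| $\kappa$ | $[\kappa,T]$ | $[\kappa,T+1]$ | $(2\kappa,T)$ to $(2\kappa+1,T+2)$ |
|---|---|---|---|
| $3\gamma$ | $0$ | $0$ | $0$ |
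| $3\gamma+1$ | $0$ | $s^-+1$ | $2s^0+2$ |
| $3\gamma+2$ | $s^+-s^-$ | $0$ | $2s^0-2s^-$ |

This proves (i) and (iii). Finally, by (2.2) and (i),

$$f\cdot y=\sum_sg(s)\big(\varphi(0,2s+1)-\varphi(0,2s)\big)=\sum_ss\,g(s)=0.\qquad∎$$

**Theorem 3.8.** *Fix $k\ge1$. For every unit system, the load of Construction L encodes (1.2) on the lattice $G_{k,\ell}$, where $\ell=O(N)$. It also encodes (1.2) on the skeleton, which has $O(N)$ bars in three directions. The load acts at $O(N)$ joints and has integer components bounded by $N^{O(1)}$.*

*Proof.* Let $\omega$ carry $f$ with $V(\omega)=M$. By Lemmas 3.2 and 3.7, it is nonnegative and uses only neutral bars. The difference $\sigma=\omega-\omega^0$ carries only the forces $\pm g(s)e_1$.

Let $d_\kappa$ be the density of $\sigma$ on $[\kappa,2s(\kappa)]$. For a fixed tent $\gamma$, let $\sigma_1,\sigma_2,\sigma_3$ be its densities on the three bars in the first line of the table, with $\sigma_3=0$ if the third bar is absent. Let $\sigma_4$ and $\sigma_5$ be its densities on $[3\gamma+1,T]$ and $[3\gamma+2,T+1]$.

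Write (2.1) in the basis $e_1,e_2$. Sum the $e_1$-components over each rope in a row, and the $e_2$-components over each column. By Lemma 3.7(ii), only oblique bars contribute. The ropes in the top three rows give

$$\sigma_1=\sigma_2,\qquad\sigma_4=\sigma_5,\qquad\sigma_1+\sigma_3+\sigma_4=0,\qquad\sigma_2+\sigma_3+\sigma_5=0.\tag{3.4}$$

The two columns of a strip give the same equation, and the three strips give

$$d_{3\gamma}+\sigma_1+\sigma_2+2\sigma_3=0,\qquad d_{3\gamma+1}+\sigma_4=0,\qquad d_{3\gamma+2}+\sigma_5=0.\tag{3.5}$$

Each of the rows $2s$ and $2s+1$ gives

$$\sum_{\kappa:\ s(\kappa)=s}d_\kappa=g(s).\tag{3.6}$$

Put $\xi_\gamma=d_{3\gamma+1}$. Equations (3.4) and (3.5) yield

$$(d_{3\gamma},d_{3\gamma+1},d_{3\gamma+2})=\xi_\gamma(-2,1,1).\tag{3.7}$$

So (3.6) is the equation in (2.5). The densities of $\omega$ on these three braces are $2h_\gamma-2\xi_\gamma$, $\xi_\gamma$ and $\xi_\gamma$, whence $0\le\xi_\gamma\le h_\gamma$.

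Conversely, let $\xi$ solve (2.5). Define $\sigma$ on the selected braces by (3.7) and

$$\sigma_1=\sigma_2=\xi_\gamma,\qquad\sigma_3=0,\qquad\sigma_4=\sigma_5=-\xi_\gamma.$$

Then (3.4)–(3.6) hold, so the forces along each rope sum to zero. Their partial sums define densities on the rope segments for which (2.1) holds. These densities are at most $\|g\|_1+8\sum h_\gamma<\Omega$ in absolute value. Hence $\omega^0+\sigma$ is a nonnegative truss on the skeleton carrying $f$. Subdividing its rope segments turns it into a truss on the lattice. By (2.3) its volume is $M$.

Together with Lemma 3.1, this proves (E1), (E2) and the bound on the load.

For (E3), delete the bars that are compressed or not neutral. By Lemma 3.2, equations (3.4)–(3.6) then hold up to $N^{O(1)}\epsilon$. So do (3.7) and the bounds on $\xi$. Truncation and Lemma 3.1 complete the proof. ∎

## 4. Consequences for Algorithms

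### 4.1. Running Times

An algorithm for (1.1) usually returns a *design*, that is, bar volumes $t_e\ge0$. We normalize $\sum t_e=v=1$. If $l_e$ is the length of bar $e$, the compliance of the design is

$$C(t)=\min\Big\{\sum_e\omega_e^2l_e^4/t_e:\ \omega\text{ carries }f\Big\},$$

where bars with $t_e=0$ may not be used. Its least value is $V_G(f)^2$.

By *problem LP* we mean the following task. We are given an integer system $Ax\le b$, $0\le x\le Z$, with $N$ nonzero coefficients, no zero row or column, and data bounded by $Z$, together with a tolerance $\delta\in(0,1)$. We must find a point of the box that violates no inequality by more than $\delta$, or correctly declare the system infeasible. A linear objective can be treated by bisection.

**Corollary 4.1.** *Let $a\ge1$. Suppose that an algorithm finds a design with at most $1+\epsilon$ times the least compliance in time $\nu^a\log^{O(1)}(\nu Z/\epsilon)$, for $\nu$ joints and any balanced load, when all coordinates and forces are integers bounded by $Z$.*

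(i) *If it does so for full ground structures in $R^3$, then problem LP can be solved in time $N^a\log^{O(1)}(NZ/\delta)$. The same conclusion holds if it does so for plane ground structures with three bar directions and at most five bars at a joint.*

(ii) *If it does so only for the lattices $G_{k,\ell}$ with one fixed $k$, then problem LP can be solved in time $N^{2a}\log^{O(1)}(NZ/\delta)$.*

*Proof.* We first pass to a unit system by binary expansion, as in [7, 10]. Add slack variables and scale all variables into $[0,1]$. Multiply the right-hand sides by a new variable $x_0$ with the equation $x_0=1$. After division by a power of two, each coefficient is a signed sum of $O(\log NZ)$ numbers $2^{-l}$.

The multiples $x^{(l)}=2^{-l}x$ of a variable $x=x^{(0)}$ are generated by

$$x^{(l)}=x^{(l+1)}+\tilde x^{(l+1)},\qquad x^{(l+1)}=\tilde x^{(l+1)}.$$

This gives an equivalent unit system with $O(N\log NZ)$ nonzero entries. A residual $\eta$ in it produces a violation of at most $(NZ)^{O(1)}\eta$ in the original system.

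Encode the unit system by Theorem 3.5 or Theorem 3.8, and run the algorithm. Suppose the system is feasible, so that the returned design satisfies $C(t)\le(1+\epsilon)M^2$. Let $\omega$ attain $C(t)$, and put $\rho_e=|\omega_e|l_e^2$ and $V=\sum\rho_e$. By (2.3) and the Cauchy–Schwarz inequality,

$$M\le V\le C(t)^{1/2}\le(1+\epsilon)M,$$

$$\sum_e|\rho_e-Vt_e|\le\Big(\sum_{t_e>0}\frac{(\rho_e-Vt_e)^2}{t_e}\Big)^{1/2}=(C(t)-V^2)^{1/2}\le\sqrt\epsilon\,M.$$

Also $\omega_e^-\le\epsilon M$ by (2.3). Hence $Mt_e/l_e^2$ differs from $\omega_e$ by $O(\sqrt\epsilon\,M)$. The marked densities can thus be read from the design, and no linear system has to be solved.

By (E3), a choice $\epsilon=\delta^2/(NZ)^{O(1)}$ yields a point with violation at most $\delta$. If no such point is obtained within the time bound, the system is infeasible. The number of joints is $O(N\log NZ)$ in case (i), and the square of this in case (ii). ∎

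Thus a nearly linear algorithm of this kind in case (i) would give a nearly linear algorithm for problem LP. In case (ii), any exponent $a$ below half the exponent of matrix multiplication would improve the bound of [3] for sparse programs with $\Theta(N)$ variables and constraints.

### 4.2. Exact Solution

**Corollary 4.2.** *The problem of deciding whether $V_G(f)=M$ has the following properties.*

(i) *It is P-complete under logarithmic space reductions, with integer data written in unary. This holds for the lattices $G_{k,\ell}$ with any fixed $k$, for full ground structures in $R^3$, and for free joints in $R^3$.*

(ii) *A strongly polynomial algorithm for it, for full ground structures or for free joints in $R^3$, would give a strongly polynomial algorithm for the feasibility of rational linear inequalities.*

*Proof.* (i) As in [8], represent a NOT gate by $x+z=1$ and an AND gate by $z\le x$, $z\le x'$, $z\ge x+x'-1$. Fix the inputs, require the output to be one, and add slacks in $[0,1]$. This reduces the circuit value problem to unit systems. The constructions of Section 2 then use only counting, sorting and arithmetic on polynomially bounded integers, so they run in logarithmic space. Hardness follows from Theorems 3.5, 3.6 and 3.8.

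For finite $G$ the problem is a rational linear program, and so lies in P. For free joints, let $P$ be an affinely spanning finite set containing the loaded points. The proof of (3.3) applies to every balanced load with $M>0$, and shows that $V_{G_\infty}(f)=M$ exactly when $V_{G_P}(f)=M$. A nonzero load has $V_{G_\infty}(f)>0$, by (2.2) with a Lipschitz field on which it does positive work. This settles the case $M\le0$.

(ii) Put the system in the form $Ax=b$, $x\ge0$, with integer data. Hadamard's inequality bounds its basic solutions by a number of polynomial length, computable in polynomially many arithmetic operations. Scaling gives the form (1.2). Constructions T and S use $O(N\log N)$ rational operations and comparisons on numbers of polynomial length. Now apply Theorem 3.6. ∎

Whether linear feasibility has a strongly polynomial algorithm is the rational form of Smale's ninth problem [17].

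## 5. Remarks

The reductions use $O(N)$ loaded joints, and relative errors that are inverse polynomial or smaller. They say nothing about a fixed relative error or a bounded number of loaded joints.

A common lower bound $L_i=L\le\epsilon v/m$ raises the least compliance by a factor of at most $1/(1-\epsilon)$. So Corollary 4.1 also applies to methods that require $L>0$, provided their running time is polylogarithmic in $v/L$.

Theorem 3.6(i) has no analogue in the plane. There, if two different trusses in tension carry $f$, the optimal trusses with free joints form an infinite-dimensional set. This follows from the lifting argument of [4], as we now show.

Make all crossings into joints. The difference of the two trusses carries the zero load. By Maxwell's lifting theorem it is the crease pattern of a nonzero continuous piecewise linear function with compact support. We may assume that the maximum of this function is positive. Let $c$ be an extreme point of the convex hull of the set where the maximum is attained.

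The creases at $c$ lie in no closed half-plane, since otherwise the function would be constant on a segment centred at $c$. Hence the points at a small distance $\rho$ from $c$ on these creases have $c$ as a positive convex combination. All these bars are in strict tension in the average of the two trusses. A small multiple of this star can therefore be replaced by its mesh, as in the proof of Theorem 3.6. Different values of $\rho$ give linearly independent variations.

This argument does not exclude other reductions. It remains open whether linear programming reduces, with nearly linear size, to plane problems on the full ground structure or with free joints.

## References

[1] A. Ben-Tal, M.P. Bendsøe, A new method for optimal truss topology design, *SIAM J. Optim.,* **3** (1993), 322-358.

[2] G. Bouchitté, O. Mattei, G.W. Milton, P. Seppecher, On the forces that cable webs under tension can support and how to design cable webs to channel stresses, *Proc. R. Soc. A,* **475** (2019), 20180781.

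[3] M.B. Cohen, Y.T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM,* **68** (2021), Article 3.

[4] R. Connelly, E.D. Demaine, G. Rote, Straightening polygonal arcs and convexifying polygonal cycles, *Discrete Comput. Geom.,* **30** (2003), 205-239.

[5] S.I. Daitch, D.A. Spielman, Support-graph preconditioners for 2-dimensional trusses, arXiv:cs/0703119, 2007.

[6] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.,* **17** (2006), 806-821.

[7] M. Ding, R. Kyng, P. Zhang, Two-commodity flow is as hard as linear programming, *Proc. ICALP,* 2022.

[8] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.,* **8** (1979), 96-97.

[9] W.S. Dorn, R.E. Gomory, H.J. Greenberg, Automatic design of optimal structures, *J. de Mécanique,* **3** (1964), 25-52.

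[10] A. Itai, Two-commodity flow, *J. ACM,* **25** (1978), 596-611.

[11] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.,* **22** (1934), 77-108.

[12] R. Kyng, R. Peng, R. Schwieterman, P. Zhang, Incomplete nested dissection, *Proc. STOC,* 2018; arXiv:1805.09442.

[13] R. Kyng, P. Zhang, Hardness results for structured linear systems, *Proc. FOCS,* 2017; arXiv:1705.02944.

[14] A.G.M. Michell, The limits of economy of material in frame-structures, *Phil. Mag.,* **8** (1904), 589-597.

[15] Q. Ni, Global convergence and implementation of NGTN method for solving large-scale sparse nonlinear programming problems, *J. Comput. Math.,* **19** (2001), 337-346.

[16] G. Rote, F. Santos, I. Streinu, Expansive motions and the polytope of pointed pseudo-triangulations, in *Discrete and Computational Geometry: The Goodman-Pollack Festschrift,* Springer, Berlin, 2003, 699-736.

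[17] S. Smale, Mathematical problems for the next century, *Math. Intelligencer,* **20**:2 (1998), 7-15.
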